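# Learning Treatment Strategies with Pipeline Patients in Adaptive Clinical Trials: Oscillation and a Square-Root Cost of Delay

Claude

*Autonomous unpublished manuscript*

We ask whether the effect of a fixed delay in observing outcomes fades in a long adaptive trial. For the *f*EVI allocation policy of Alban, Chick and Zoumpoulis, which accounts exactly for the patients whose outcomes are pending, it need not. With three or more treatments and no covariates, a delay of even one patient almost surely prevents the allocation proportions from converging. We find the limiting oscillation exactly for three treatments. With a delay of $\Delta$ patients, the exponent of the expected opportunity cost is of exact order $1/\sqrt{\Delta}$, both without covariates and with a categorical prognostic covariate. A policy that ignores the pending patients has an exponent bounded away from zero uniformly in $\Delta$. Mislabeling the prognostic covariate as predictive makes the allocation proportions converge to a limit that does not depend on the delay.

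*Key words:* adaptive clinical trial design, delayed outcomes, expected value of information, knowledge gradient, prognostic covariates

---

An adaptive trial usually has a *pipeline* of patients who have been treated but whose outcomes are not yet known. Alban et al. (2022) propose the *f*EVI allocation policy, which values each new patient by the information that she adds to that of the pipeline. They prove that it learns the best treatment strategy for every fixed delay. Their simulations use a Monte Carlo version, *f*EVI-MC, and compare it with a policy that ignores the pipeline, *f*EVIblind. In those simulations the pipeline helps early and matters less once the sample size is several times the delay.

It is natural to expect that a fixed number of pending patients eventually has no effect at all. We show that this is false for the exact policy.

The informal reason is that information has increasing returns. Suppose that an inferior treatment has $N$ observations, trails the leader by $\delta$, and has $k$ pending patients. With unit noise variance, one more patient on it is worth roughly $\exp\{-\delta^2N^2/(2(k+1))\}$, which increases with $k$. A treatment that fills the pipeline therefore keeps attracting patients. It is released only when $\delta N$ is about $\sqrt{\Delta+1}$ times that of a rival, which then fills the pipeline in turn.

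Our contributions are as follows.

- **Oscillation.** Without covariates, the allocation proportions fail to converge for every positive delay. For three treatments we give the amplitude and the period (Theorem 2).
- **A sharp cost of delay.** For every labeling of finitely many patient types, the exponent of *f*EVI is at least of order $1/\sqrt{\Delta+1}$, and those of *f*EVIblind and *f*EVI-MC are at least a constant (Theorem 1). The order $1/\sqrt\Delta$ is attained when the covariate is prognostic (Theorem 3).
- **The role of the labeling.** The effect of delay on the allocation proportions disappears if the covariate is labeled predictive (Theorem 4). The correct labeling can thus be worse than an overparameterized one by an unbounded factor (Corollary 1).

All results concern a fixed problem instance and large sample sizes. We do not study performance averaged over the prior, or continuous covariates.

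## 1. Related Literature and Contributions

**Delay in adaptive designs.** Bai et al. (2002) and Hu and Zhang (2004) show that urn designs keep their usual asymptotic behavior under delayed responses. In stochastic bandits, suitable algorithms pay only an additive penalty for delay (Joulani et al. 2013, Schlisselberg et al. 2026). Chick et al. (2017) study Bayes-optimal stopping with pipeline patients.

**The knowledge gradient.** Without covariates or delay, *f*EVI is the knowledge gradient policy (Frazier et al. 2008, 2009). Ryzhov (2016) derives its limiting allocation proportions, and Li and Gao (2022) bound its error probability. Both treat independent alternatives with immediate outcomes. Theorem 1 allows correlated beliefs, random covariates and delay, a setting for which Alban et al. (2022) prove convergence without a rate.

**Pending observations and increasing returns.** Averaging an index over pending outcomes is standard in Bayesian optimization (Snoek et al. 2012, Wu and Frazier 2016). The nonconcavity of the value of information is due to Radner and Stiglitz (1984), and Frazier and Powell (2010) study it in ranking and selection. We know of no earlier result that the two together produce persistent oscillation.

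**Methods.** We use the self-normalized bound of Abbasi-Yadkori et al. (2011), the correspondence between block designs and electrical networks (Tjur 1991), and a change of measure in the manner of Lai and Robbins (1985). Using noise to escape an unstable equilibrium is an idea familiar from Pemantle (1990).

## 2. Mathematical Model of a Sequential Trial with a Pipeline

We use the model of Alban et al. (2022) with finitely many covariate values, which we call types.

### 2.1. Information and decisions

There are $n$ treatments and $K$ types. Type $x$ has probability $p_x>0$ in the trial and $\tilde p_x>0$ after it. Patient $t$ has an independently drawn type $X_t$, receives treatment $W_t$, and has outcome
$$Y_t=\phi(X_t,W_t)^\top\mu+\varepsilon_t .$$
Here $\phi(x,w)$ is the vector of regressors specified by the labeling. The $\varepsilon_t$ are independent standard normal variables, which fixes the unit of measurement. The modeler's prior is $\mathcal N(\theta_0,\Sigma_0)$ with $\Sigma_0$ positive definite.

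Let $(m_s,S_s)$ be the posterior mean and covariance given the first $s$ outcomes, equal to the prior values for $s\le0$. Define
$$b_t(w)=\frac{S_{t-1}\phi(X_t,w)}{\sqrt{1+\phi(X_t,w)^\top S_{t-1}\phi(X_t,w)}},\qquad b_t=b_t(W_t).$$
Then $S_t=S_{t-1}-b_tb_t^\top$ and $m_t=m_{t-1}+b_tZ_t$. We call the standardized prediction error $Z_t$ the *innovation*.

When patient $t$ arrives, patients $t-\Delta,\dots,t-1$ form the pipeline. With $t^-=t-1-\Delta$, the trial manager knows $m_{t^-}$ and $S_{t-1}$. After all $T$ outcomes are observed, each type $x$ is assigned a maximizer of $\phi(x,w)^\top m_T$. We write $N_w(t)$ for the number of the first $t$ patients who receive $w$, and $N_{w,x}(t)$ for those among them of type $x$.

### 2.2. Allocation policies

For a standard normal $Z$, let
$$h(x,m,b)=\mathbb E\max_i\phi(x,i)^\top(m+bZ)-\max_i\phi(x,i)^\top m .$$
Each policy maximizes an index
$$\nu_t(w)=\int h(x,m,b_t(w))\,Q_t(dx,dm),$$
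breaking ties at random.

- For ***f*EVI**, $Q_t$ is the product of $\tilde p$ and $\mathcal N(m_{t^-},S_{t^-}-S_{t-1})$. This is index (12) of Alban et al. (2022).
- For ***f*EVI-MC**, $Q_t$ is the empirical law of $\eta^{\rm on}$ fresh draws from that normal law, each paired with $\eta^{\rm off}$ fresh draws from $\tilde p$. This is their Algorithm 1.
- For ***f*EVIblind**, $Q_t$ is the product of $\tilde p$ and the point mass at $m_{t^-}$, and $S_{t^-}$ replaces $S_{t-1}$ in the index.

None of these policies depends on $T$, so we may consider a single infinite trial.

### 2.3. Performance

A *contrast* is a triple $c=(x,i,j)$ with $\phi(x,i)\ne\phi(x,j)$. We identify it with the vector $\phi(x,i)-\phi(x,j)$. Throughout, $\mu$ is fixed and satisfies the following assumption.

**Assumption 1 (No ties).** *There is at least one contrast, and $c^\top\mu\neq0$ for every contrast $c$.*

The expected opportunity cost $\mathrm{EOC}^\pi(\mu;T)$ is the expected loss of a post-trial patient relative to the best treatment for her type. Its *exponent* is
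$$\Gamma^\pi(\mu,\Delta)=\liminf_{T\to\infty}-\frac1T\log\mathrm{EOC}^\pi(\mu;T).$$
This is the best exponential rate that can be guaranteed at all large sample sizes.

### 2.4. Two labelings

Theorems 2–4 concern two labelings, each with independent normal priors on its coefficients.

- Under the *prognostic labeling*, the mean outcome is $\alpha_w+\zeta_x$. If $K=1$, the term $\zeta_x$ is omitted.
- Under the *predictive labeling*, the mean outcome is $\alpha_{w,x}$.

For $K=1$ both reduce to a trial *without covariates*. Under the prognostic labeling we number the treatments so that $\alpha_1>\dots>\alpha_n$, and set $\delta_j=\alpha_1-\alpha_j$.

## 3. Theoretical Properties of the Allocation Policies under Delay

Proofs are in the E-Companion. We start with a guarantee for all labelings.

**Theorem 1.** *For every labeling, prior and instance there is a $\gamma>0$, independent of $\Delta$, $\eta^{\rm on}$ and $\eta^{\rm off}$, such that*
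$$\Gamma^{f\rm EVI}\ge\frac{\gamma}{\sqrt{\Delta+1}},\qquad \Gamma^{f\rm EVIblind}\ge\gamma,\qquad\Gamma^{f\text{EVI-MC}}\ge\gamma .$$

Without covariates or delay, the allocation proportions converge, and $N_3/N_2\to\delta_2/\delta_3$ (Ryzhov 2016). Any delay destroys this limit.

**Theorem 2.** *Consider fEVI without covariates, with $n\ge3$ and $\Delta\ge1$.*

*(i) Almost surely, the vector $(N_w(t)/t)_{w\le n}$ does not converge.*

*(ii) Let $n=3$, $\rho=\delta_2/\delta_3$ and $\kappa=\lceil\Delta/2\rceil$. Suppose that $(\Delta+1)\rho^2$ is not an integer, and that the prior precision of $\alpha_1$ differs from each of the other two by a noninteger. Define*
$$\vartheta(u)=\begin{cases}u,&u\le1,\\ \sqrt{\max\{1,u^2-\kappa\}},&u>1,\end{cases}\qquad A_2=\vartheta\big(\sqrt{\Delta+1}/\rho\big),\quad A_3=\vartheta\big(\rho\sqrt{\Delta+1}\big).$$
*Almost surely, $N_1=\max\{N_2,N_3\}+O(1)$ and*
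$$\limsup_{t\to\infty}\frac{N_2(t)}{N_3(t)}=A_2>\frac1\rho,\qquad\limsup_{t\to\infty}\frac{N_3(t)}{N_2(t)}=A_3>\rho .$$
*The trial eventually alternates between runs that omit treatment 3 and runs that omit treatment 2. Each pair of runs multiplies the sample size by $A_2A_3+o(1)$.*

The next result shows that the first bound of Theorem 1 has the right order.

**Theorem 3.** *Consider fEVI under the prognostic labeling, with $K\ge1$, $n\ge3$ and $\Delta\ge1$.*

*(i) There is a $D$, depending only on $n$ and $p$, such that if $\delta_n\ge D\delta_{n-1}$, then almost surely*
$$\liminf_{t\to\infty}\frac{N_n(t)}t\le10K\,\frac{\delta_{n-1}}{\delta_n}\sqrt{\frac n\Delta}.$$

*(ii) For every instance there is a $\gamma'<\infty$, independent of $\Delta$, such that*
$$\frac{\gamma}{\sqrt{\Delta+1}}\le\Gamma^{f\rm EVI}(\mu,\Delta)\le\frac{\gamma'}{\sqrt\Delta}.$$

Under the predictive labeling, arrivals of other types regularly clear each type's pipeline, and this restores convergence.

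**Theorem 4.** *Under the predictive labeling, fix a type $x$. Number the treatments in decreasing order of $\alpha_{w,x}$, let $\delta_j=\alpha_{1,x}-\alpha_{j,x}$ for $j\ge2$, and let $\delta_1=\delta_2$. For every $\Delta$,*
$$\frac{N_{w,x}(t)}t\to p_x\,\frac{1/\delta_w}{\sum_v1/\delta_v}\quad\text{almost surely}$$
*under fEVI if $K\ge2$, under fEVI-MC if $K=1$, and under fEVIblind for every $K$.*

Let $\Pi_T$ be the posterior probability, given all $T$ outcomes, that the selected treatment strategy is not optimal.

**Corollary 1.** *Let $K\ge2$, $n\ge3$ and $\Delta\ge1$, and let the true means be $\alpha_w+\zeta_x$ with $\delta_n\ge D\delta_{n-1}$. Under fEVI, almost surely, $\liminf_T-T^{-1}\log\Pi_T$ is at most $C/\sqrt\Delta$ with the correct prognostic labeling, and at least $1/C$ with the predictive labeling. The constant $C$ does not depend on $\Delta$.*

## 4. Size of the Oscillation

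Table 1 evaluates Theorem 2(ii) at $\rho=1/2$. It includes the delays 20 and 50 used by Alban et al. (2022). The entries come from the limit formulas, not from simulation.

**Table 1. Long-run allocation to the worst of three treatments.**

| Delay $\Delta$ | Smallest share | Largest share | Growth of the trial during a run without treatment 3 |
|---|---|---|---|
| 0 | 20.0% | 20.0% | none |
| 1 | 15.9% | 26.1% | ×1.6 |
| 20 | 5.5% | 33.3% | ×6.1 |
| 50 | 3.6% | 33.3% | ×9.3 |

Under *f*EVIblind and *f*EVI-MC, the share tends to 20% at every delay.

## 5. Discussion

A pipeline of fixed size can govern the allocation of an arbitrarily large trial. This does not conflict with the delay experiments of Alban et al. (2022), which use *f*EVI-MC and average over instances. It does show that *f*EVI-MC is more than a computational substitute. Its indices converge to those of *f*EVI as the number of replications grows. Yet in the setting of Theorem 3, with any fixed number of replications, its exponent is larger by a factor of order at least $\sqrt\Delta$.

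Theorem 3(ii) bounds a lower limit, so it exhibits the loss along an infinite sequence of sample sizes. We have not shown that the same loss occurs at every large sample size. Continuous prognostic covariates and random delays also remain open.

---

# E-Companion

Appendix EC.1 proves Theorem 1. Appendix EC.2 reduces *f*EVI to a rule on a sliding window of patients. Appendices EC.3–EC.5 prove the remaining results.

For $y,\beta\ge0$, let $I(y,\beta)=\mathbb E(\beta Z-y)^+$. This function is convex and nondecreasing in $\beta$, and vanishes at $\beta=0$. If $\varphi$ is the standard normal density and $\beta>0$, then
$$I(y,\beta)=\beta e^{-y^2/(2\beta^2)}\int_0^\infty ze^{-yz/\beta}\varphi(z)\,dz. \tag{EC.1}$$
The integral is at most 1, and is of order $(\beta/y)^2$ when $y/\beta$ is large.

## EC.1. Proof of Theorem 1

Let $q$ be the number of contrasts, $\delta=\min_c|c^\top\mu|$, $V_c(s)=c^\top S_sc$ and $B^2=1+\max_{x,w}\phi(x,w)^\top\Sigma_0\phi(x,w)$. Fix $\epsilon\in(0,1]$. In this appendix, the constants $C,C',C''$ do not depend on $\epsilon$, $\Delta$, $\eta^{\rm on}$ or $\eta^{\rm off}$. The threshold for "large $T$" may depend on all of them.

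**Step 1: Estimation error.** Let $\xi_s=\sum_{r\le s}\phi(X_r,W_r)\varepsilon_r$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-\ell}$,
$$\xi_s^\top S_s\xi_s\le2\ell+\log\det\Sigma_0-\log\det S_s\quad\text{for all }s.$$
We have $m_s-\mu=S_s(\xi_s+\Sigma_0^{-1}(\theta_0-\mu))$, and the determinant term is $O(\log T)$ for $s\le T$. Hence, for large $T$, with probability at least $1-e^{-\epsilon T/4}$,
$$|c^\top(m_s-\mu)|\le\sqrt{\epsilon T\,V_c(s)}\quad\text{for all }c\text{ and }s\le T. \tag{EC.2}$$

**Step 2: Splitting the index.** For $c=(x,i,j)$, let $\nu_{t,c}(\beta)$ be the $Q_t$-integral of $I(c^\top m,\beta)$ over the pairs $(x,m)$ for which $i$ is the first maximizer of $\phi(x,\cdot)^\top m$. On that set, $h$ is the expected maximum over $j$ of $(-c^\top m-c^\top bZ)^+$. Therefore
$$\max_c\nu_{t,c}(|c^\top b_t(w)|)\le\nu_t(w)\le\sum_c\nu_{t,c}(|c^\top b_t(w)|). \tag{EC.3}$$

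Let $V_c^t$ be the variance used by the index: $V_c(t^-)$ for *f*EVIblind and $V_c(t-1)$ otherwise. Since $c^\top S\phi(x,i)-c^\top S\phi(x,j)=c^\top Sc$, a patient of type $x$ has a treatment with $|c^\top b_t(w)|\ge V^t_c/(2B)$.

**Step 3: Useful and quiet patients.** Let $c_t^*$ maximize $\nu_{t,c}(V_c^t/(2B))$, and let $x_t$ be the type of a contrast maximizing $V_c(t-1)$. Neither depends on $X_t$.

Call patient $t$ *useful* if $X_t$ is the type of $c_t^*$. For *f*EVI-MC, require also that the first simulated type is $x_t$ and that all the simulated standard normal vectors lie in a fixed ball. The ball is chosen so that the last condition has probability at least $1/2$.

Given the past, a patient is useful with probability at least $p_*=\frac12\min_xp_x\min_x\tilde p_x$. By the Chernoff bound, at least $p_*T/2$ of the first $T$ patients are useful, except with probability $e^{-p_*T/8}$.

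Call $t$ *quiet* if $\log\det S_{t^-}-\log\det S_t\le T^{-2/3}$. These differences sum to $O((\Delta+1)\log T)$, so all but $o(T)$ patients are quiet. For a quiet patient,
$$S_{t^-}-S_t\preceq T^{-2/3}S_{t^-}. \tag{EC.4}$$

Work on the event that (EC.2) holds and at least $p_*T/3$ patients are useful and quiet. Suppose, for contradiction, that
$$\max_cV_c(T)\ge\delta^2/(\epsilon T). \tag{EC.5}$$

**Step 4: A lower bound on the index.** Let $t$ be useful and quiet. Call $m$ *close* if $|c^\top(m-m_{t^-})|\le\delta/4$ for every $c$. By (EC.4), for large $T$ the measure $Q_t$ gives the pairs $(x_t,m)$ with $m$ close a mass bounded away from zero. Under *f*EVIblind and *f*EVI-MC, every $m$ in its support is close.

Take a close $m$, with maximizer $i$ at type $x_t$. By (EC.5) and the triangle inequality for standard deviations, some $c=(x_t,i,j)$ has $V_c(t-1)\ge\delta^2/(4\epsilon T)$. For this contrast, (EC.2) and (EC.4) give
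$$|c^\top m|\le|c^\top\mu|+\delta/4+\sqrt{2\epsilon TV_c(t-1)}\le C\epsilon T\,V_c(t-1).$$

Let $c_t$ give the largest term in (EC.3) at $w=W_t$, and let $\beta_t$ be the argument of that term. Step 2, usefulness and (EC.1) yield
$$q\,\nu_{t,c_t}(\beta_t)\ge\nu_t(W_t)\ge\max_c\nu_{t,c}\big(V_c^t/(2B)\big)\ge e^{-C'\epsilon^2T^2}. \tag{EC.6}$$

**Step 5: Some contrast is learned quickly.** The function $\nu_{t,c_t}$ is convex and vanishes at zero, so (EC.6) forces $\beta_t\ge V^t_{c_t}/(2Bq)$.

The actual increment $|c_t^\top b_t|$ equals $\beta_t$, except under *f*EVIblind, where it is $(1+o(1))\beta_t$. To see this, note that every $V_c$ is at least of order $1/T$. Thus (EC.4) gives
$$|c^\top(S_{t^-}-S_{t-1})\phi|\le BT^{-2/3}\sqrt{V_c(t^-)}=o(V_c(t^-)),$$
and the two denominators in $b_t$ have ratio $1+o(1)$.

Each useful quiet patient therefore raises $1/V_{c_t}$ by at least $(4Bq)^{-2}$. Some contrast $c$ equals $c_t$ for at least $p_*T/(3q)$ such patients. Discard the first half of them and $\Delta+1$ more. At least $p_*T/(7q)$ remain, and each has $V_c(t^-)\le C/T$. If $\epsilon$ is below a constant, (EC.2) gives $|c^\top m_{t^-}|\ge3\delta/4$ for each of them.

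**Step 6: An upper bound on the index.** Over the remaining patients,
$$\sum\big(V_c(t-1)-V_c(t)\big)\le\frac CT,\qquad\sum\big(V_c(t^-)-V_c(t)\big)\le\frac{(\Delta+1)C}T.$$

Under *f*EVIblind and *f*EVI-MC, one of them has $\beta_t^2\le C''/T^2$. For that patient,
$$\nu_{t,c}(\beta_t)\le I(\delta/2,\beta_t)\le e^{-\delta^2T^2/(8C'')}.$$

Under *f*EVI, one of them has $v:=V_c(t^-)-V_c(t)\le C''(\Delta+1)/T^2$. Average the identity $I(|y|,\beta)=\mathbb E(y+\beta Z)^+-y^+$ over $y=c^\top m$, and apply Jensen's inequality to its last term. This gives
$$\nu_{t,c}(\beta_t)\le I(|c^\top m_{t^-}|,\sqrt v)\le e^{-\delta^2T^2/(8C''(\Delta+1))}.$$

These bounds contradict (EC.6) if $\epsilon$ is a small constant in the first case, or a small constant times $(\Delta+1)^{-1/2}$ in the second. So (EC.5) fails. By (EC.2), every $c^\top m_T$ then has the correct sign, and the opportunity cost is zero. The exceptional probability is at most $e^{-\epsilon T/4}+e^{-p_*T/8}$. $\square$

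The Borel–Cantelli lemma, together with Step 1 at $\ell=2\log t$, gives the following consequence for all three policies. Almost surely, for every contrast $c$ and vector $v$,
$$V_c(t)=O(1/t),\qquad|v^\top(m_t-\mu)|=O\Big(\sqrt{v^\top S_tv\,\log t}\Big). \tag{EC.7}$$

## EC.2. The Policy as a Sliding-Window Rule

This appendix concerns *f*EVI under the prognostic labeling, with $n\ge3$. "Late" means for all sufficiently large $t$, almost surely. Constants in $O(\cdot)$ may now depend on $\Delta$ and on the sample path.

### EC.2.1. Scores and challengers

Form a network with a node for each treatment, a node for each type, and a ground node. Attach to them the variables $\psi_w=\alpha_w$, $\psi_x=-\zeta_x$ and $0$. When $K=1$, the type node is the ground. Join each coefficient's node to the ground with conductance equal to its prior precision. Each patient $s<t$ adds a unit conductance between $W_s$ and $X_s$.

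The posterior precision of $\psi$ is the grounded Laplacian of this network. Under $S_{t-1}$, the variance of $\psi_a-\psi_b$ is therefore the effective resistance $R(a,b)$. Likewise,
$$a_j(w,x):=\mathrm{Cov}(\psi_1-\psi_j,\ \psi_w-\psi_x)$$
is the voltage between $w$ and $x$ when a unit current flows from 1 to $j$.

We use the following standard facts (Lyons and Peres 2016, Chap. 2).

- The resistance $R$ is a metric, and it does not increase when conductance is added.
- All potentials lie between those of the source and the sink.
- The conductance $1/R(a,b)$ is the least Dirichlet energy of a function equal to 1 at $a$ and 0 at $b$. In particular, it is at most the total conductance at $a$.

With $V_j=R(1,j)=a_j(1,x)-a_j(j,x)$, they give, for late $t$,
$$V_j/2\le\max_w|a_j(w,x)|\le V_j,\qquad|a_j(w,x)|\le R(w,x),\qquad V_j\ge1/(2t). \tag{EC.8}$$

Each type is joined to some treatment by a conductance of order $t$. By (EC.7), all resistances among treatment and type nodes are thus $O(1/t)$, and all estimated mean outcomes have error $O(t^{-1/3})$. It follows that every $N_w(t)$ is of order $t$, and that one more patient changes each $a_j(w,x)$ by $O(t^{-2})$.

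Let $\hat\delta_j$ be the estimate of $\delta_j$ under $m_{t^-}$. For $j\ge2$, define the *scores*
$$g_j(w,x)=t^2a_j(w,x)^2/\hat\delta_j^2,\qquad\bar g_j(x)=\max_wg_j(w,x).$$
The $\bar g_j(x)$ are bounded above and away from zero, and $\bar g_j(x)\le4\bar g_j(x')$ for all $x,x'$. The *window* at time $t$ consists of patients $t-\Delta,\dots,t$. Its *$j$-value* is the sum of their current scores $g_j(W_s,X_s)$.

Let $v_j(w)$ be the reduction in the variance of $\alpha_1-\alpha_j$ produced by the window when patient $t$ receives $w$. The *challenger* $J_t$ is the first maximizer of $I(\hat\delta_j,\sqrt{v_j(W_t)})$ over $j\ge2$. Let $H_t$ be the $J_t$-value of the actual window.

**Lemma EC.1.** *For late $t$, with $J=J_t$:*

*(a) No choice of $j$ and of a treatment for patient $t$ gives a $j$-value above $H_t+O(1/t)$.*

*(b) $|a_J(W_t,X_t)|\ge\max_w|a_J(w,X_t)|-O(t^{-2})$.*

*(c) $W_t\in\{1,J\}$. If $K=1$ and the precisions of these two treatments differ by a noninteger, then $W_t$ has the smaller precision.*

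*Proof.* Up to a term free of $w$, the index is $\mathbb E\max_{j\ge2}\chi_j^+$, where $\chi_j\sim\mathcal N(-\hat\delta_j,v_j(w))$. It lies between the maximum and the sum of the $I(\hat\delta_j,\sqrt{v_j(w)})$. Hence, for all $j$ and $w$,
$$I\big(\hat\delta_j,\sqrt{v_j(w)}\big)\le n\,I\big(\hat\delta_J,\sqrt{v_J(W_t)}\big).$$

Put $y=v_j(w)/\hat\delta_j^2$ and $y'=v_J(W_t)/\hat\delta_J^2$. Both are $O(t^{-2})$. By (EC.1), $e^{1/(2y)}I(1,\sqrt y)$ increases with $y$. So $y>y'$ implies $1/y'-1/y=O(1)$, and in every case
$$y\le y'+O(t^{-4}). \tag{EC.9}$$
A patient reduces the variance of $\alpha_1-\alpha_j$ by $a_j(w,x)^2/(1+R(w,x))$. Multiplying (EC.9) by $t^2$ gives (a), and taking $j=J$ gives (b).

Let $K=1$, and let $\lambda_w$ be the precision of $\alpha_w$ under $S_{t-1}$. The variance reduction is $1/(\lambda_w(\lambda_w+1))$ for $w\in\{1,J\}$ and zero otherwise. The fractional part of $\lambda_1-\lambda_J$ is constant. If it is nonzero, the two reductions differ by at least order $t^{-3}$. Thus (EC.9) gives (c).

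Let $K\ge2$ and $x=X_t$. Let $\mathcal C(w)\le2t$ be the effective conductance between 1 and $J$ after adding the edge $(w,x)$. By (EC.9), $\mathcal C(w)\le\mathcal C(W_t)+O(t^{-2})$ for every $w$.

Suppose that $W=W_t\notin\{1,J\}$ and $a_J(W,x)>0$. The other sign is symmetric, with 1 and $J$ exchanged. Let $f$ be the energy minimizer for $\mathcal C(1)$, with $f_1=1$ and $f_J=0$. By (b) and (EC.8), $f_W-f_x\ge1/3$. Using $f$ as a test function,
$$\mathcal C(1)-\mathcal C(W)\ge(1-f_x)^2-(f_W-f_x)^2\ge\tfrac23(1-f_W).$$
The function $1-f$ is nonnegative, and harmonic at $W$ and at the ground. The ground has fixed total conductance and is adjacent to $J$, so $1-f$ is bounded away from zero there. Node $W$ is adjacent to the ground and has total conductance $O(t)$. So $1-f_W$ is at least of order $1/t$, a contradiction. $\square$

By (c), every $j\ge2$ is the challenger infinitely often.

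Suppose that patient $t+1$ has the type of the departing patient $t-\Delta$. Repeating that patient's treatment reproduces the window. So (a) gives the *replay inequality*
$$H_{t+1}\ge\big(J_t\text{-value of window }t,\text{ with the scores of time }t+1\big)-O(1/t). \tag{EC.10}$$

Set $C_0=2n/\min_xp_x$, $C_1=3+6C_0$ and $D=20\sqrt n\,C_1$.

**Lemma EC.2.** *Almost surely, $\limsup_t tR(1,x)\le C_0/2$ for every $x$. If $\delta_n\ge D\delta_{n-1}$, then every late patient with challenger $j\ne n$ has $g_n\le g_j/(256n)$ for as long as she is in the window.*

*Proof.* Polarization gives $|a_j(j,x)|-|a_j(1,x)|=R(j,x)-R(1,x)$. By Lemma EC.1(b,c), every late patient therefore satisfies
$$R(1,X_t)\le R(W_t,X_t)+O(t^{-2}).$$
Some treatment $w$ has $N_{w,x}(t)\ge(p_x-o(1))t/n$. Apply the inequality to the last patient in that cell, for whom $R(w,x)\le1/(N_{w,x}(t)-1)$. Resistances never increase, so the first claim follows.

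For a late patient with challenger $j$, (EC.8) and Lemma EC.1 now give
$$|a_n(W_t,X_t)|\le R(W_t,X_t)\le V_j+C_0/t\le(1+2C_0)V_j\le C_1|a_j(W_t,X_t)|.$$
Hence $g_n\le(1+o(1))g_j/(400n)$. $\square$

### EC.2.2. Breaking ties

Lemma EC.1 leaves open that nearly tied challengers share the pipeline forever. We exclude this by prescribing a short stretch of the future.

Condition on the information available once patient $t$ is allocated. The next type has law $p$. Independently, the next innovation to be revealed, $Z_{t-\Delta}$, is normal with mean $o(1)$ and variance $1-o(1)$.

A *prescription* specifies, for a bounded number of steps and adaptively, each type and a unit interval for each innovation, within a bounded range. Its conditional probability is bounded away from zero.

Lévy's extension of the Borel–Cantelli lemma states that adapted events occur infinitely often on the set where their conditional probabilities have an infinite sum. Applied along residue classes modulo the length of the prescription, it gives this principle: *if at infinitely many times some prescription forces an event, then the event occurs infinitely often.*

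Path-dependent constants cause no difficulty. Our estimates follow from bounds on current resistances and estimation errors. For each integer $k$, use only the times at which the $O(\cdot)$ bounds hold with constant $k$ and $tR(1,x)\le3C_0/4$ for all $x$. These conditions are determined by the past, and persist up to a factor $1+o(1)$ during a prescription. Almost surely, some $k$ covers all late times.

During a prescription, a step with innovation $Z$ changes each score by $O((1+|Z|)/t)$.

**Lemma EC.3.** *Suppose that $K=1$ or $\delta_n\ge D\delta_{n-1}$. Then, infinitely often, there are $\Delta+1$ consecutive patients whose challengers either all equal $n$ or all differ from $n$.*

*Proof.* For a late patient with challenger $j\neq n$, the quantity
$$|a_j(W_t,X_t)/\hat\delta_j-a_n(W_t,X_t)/\hat\delta_n|$$
is at least of order $1/t$. For $K=1$ this follows from Lemma EC.1(c) and $\delta_j\ne\delta_n$. Otherwise it follows from Lemma EC.2. Her innovation therefore moves $\log(\hat\delta_j/\hat\delta_n)$ monotonically, at a rate of order $1/t$.

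Starting at a late time $t$, prescribe type 1 for all arrivals. Prescribe innovations in $[0,1]$, except where stated below. After $\Delta+1$ steps, a window is a word $\omega\in\{1,\dots,n\}^{\Delta+1}$.

Call $(j,\omega)$ *relevant* if the $j$-value of $\omega$ at time $t$ is at least $\frac12\min_i\bar g_i(1)$. By Lemma EC.1(a), the actual challenger and window always form a relevant pair. Call $j\ne n$ *$\Lambda$-separated* if the current values of $(j,\omega)$ and $(n,\omega')$ differ by more than $\Lambda/t$ for all relevant pairs.

*Phases.* A phase consists of $M=(\Delta+1)(n^{\Delta+2}+1)$ allocations. Within it, evaluate $H$ with the scores frozen at its start. By (EC.10), there is a constant $\Lambda$ such that $H$ never falls by $\Lambda/t$ or more below an earlier value in the phase. Abandon the phase as soon as a challenger $j\ne n$ appears that was not $\Lambda$-separated at its start.

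In a completed phase, each change between challenger $n$ and another challenger raises $H$ by more than $\Lambda/t$. The pair (challenger, window) that precedes the change cannot recur. There are thus at most $n^{\Delta+2}$ changes, and the required stretch exists.

*Repairs.* Suppose that a phase is abandoned because of $j$. Wait for the innovation of the patient concerned, and let $\Lambda'\geq1$. By the first paragraph, the innovations that leave $j$ not $\Lambda'$-separated lie in at most $n^{2\Delta+2}$ intervals of length $O(\Lambda')$. Prescribe a unit interval in $[0,O(\Lambda')]$ that avoids them, and start a new phase.

This repair changes all values by $O(\Lambda'/t)$. The ordinary steps of at most $n$ phases and waits change them by $O(1/t)$ in total. Use constants $\Lambda'_1>\dots>\Lambda'_{n-2}$ in successive repairs, each sufficiently large compared with $\Lambda$, this total and the later constants. A repaired challenger then stays $\Lambda$-separated. So at most $n-2$ phases are abandoned, and the prescription forces the required stretch. $\square$

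## EC.3. Proof of Theorem 2

Here $K=1$, and $g_j(w)=\mathbb 1\{w\in\{1,j\}\}\,t^2/(\lambda_w\hat\delta_j)^2$. Inequality (EC.10) holds at every late step.

**Part (i).** Suppose that $N_w(t)/t\to\pi_w$ for every $w$. These limits are positive. The scores converge, and we evaluate windows with the limiting scores. There are finitely many windows, so Lemma EC.1(a) and (EC.10) eventually hold without error terms. Thus $H_t$ is eventually nondecreasing, and then equal to a constant $H$.

From then on, patient $t$ has the maximal score $\bar g_{J_t}$. So does patient $t-\Delta$, since otherwise replacing her by a best choice would raise $H_{t+1}$.

We claim that infinitely often no pipeline patient has treatment $n$. By Lemma EC.3, either this is immediate or $H=(\Delta+1)\bar g_n$. In the second case, a window with challenger $n$ cannot contain a patient on treatment 2. The $\Delta$ patients after any late patient on treatment 2 then do not receive $n$, which proves the claim.

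Hence there are arbitrarily late $t$ with $W_t=n$ and no pipeline patient on $n$. Patient $t-\Delta$ has score $\bar g_n$, so she received treatment 1, and $\pi_1=\pi_n$. If $k$ pipeline patients received treatment 1, then $H=(k+1)/(\pi_1\delta_n)^2$. But giving treatment 1 to patient $t$ yields the larger 2-value $(k+1)/(\pi_1\delta_2)^2$. This contradicts Lemma EC.1(a).

**Part (ii).** By Lemma EC.1(c), once each treatment has been used at a late time,
$$|\lambda_1-\max\{\lambda_2,\lambda_3\}|<1.$$
This gives the claim about $N_1$. It also shows that treatment 1 is never used twice in a row. So the number $k$ of pipeline patients on treatment 1 is at most $\kappa$. Moreover, a patient with challenger $j$ receives treatment 1 only if $|\lambda_1-\lambda_j|<1$.

Let $\{i,j\}=\{2,3\}$, $y=\lambda_j/\lambda_i$ and $u_j=\sqrt{\Delta+1}\,\delta_i/\delta_j$, so that $A_j=\vartheta(u_j)$. Since $\kappa\le\Delta$, we have $A_2>1/\rho$. Also $A_3\ge\min\{1,u_3\}>\rho$.

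Say that $t$ is *settled on $j$* if all pipeline patients have challenger $j$. At such a time, the best $j$-value is $(\Delta+1)t^2/(\lambda_j\delta_j)^2+o(1)$, and
$$\frac{\text{best }i\text{-value}}{\text{best }j\text{-value}}=\frac{k+y^2}{u_j^2}+o(1). \tag{EC.11}$$

*A switch is not reversed.* Suppose that $t$ is settled on $j$ and $J_t=i$. Let $G_s$ be the best $i$-value minus the best $j$-value at time $s$, so that $G_t\ge-o(1)$. If $J_s=i$ and $J_{s-\Delta}=j$, then
$$G_{s+1}-G_s=[\bar g_i-g_i(W_{s-\Delta})]+[\bar g_j-g_j(W_s)]+o(1).$$
Both brackets are nonnegative. At $s=t$, their sum is bounded away from zero unless $W_t=W_{t-\Delta}=1$.

In that exceptional case, $y=1+o(1)$. Also $k+1\ne u_j^2$, because $u_3^2$ is not an integer and $u_2^2>\Delta+1$. So $G_t$ itself is positive and bounded away from zero, by (EC.11).

In both cases, induction gives $J_s=i$ for $t\le s\le t+\Delta$. Lemma EC.3 supplies arbitrarily late settled times. The trial therefore eventually consists of alternating finite runs of challengers 2 and 3, each of length at least $\Delta+1$.

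*Where a run ends.* When a run of $j$ ends, (EC.11) gives $k+y^2\ge u_j^2-o(1)$. If $k=0$, then $y\ge u_j-o(1)$. If $k>0$, then $y\ge1-o(1)$ and $y^2\ge u_j^2-\kappa-o(1)$. In both cases $y\ge A_j-o(1)$. Since $A_2A_3>1$, each late run of $j$ starts with $y<A_j$.

Suppose that $y$ reaches $A_j+\epsilon$ during a late run of $j$, for a fixed $\epsilon>0$. It moves by $O(1/t)$ per step, so it spends order $t$ steps of that run above $A_j+\epsilon/2$.

- If $u_j\le1$, the ratio (EC.11) then exceeds 1 by a fixed amount, which ends the run.
- If $u_j>1$, then $y>1$ during these steps, so treatments 1 and $j$ alternate. Hence $k=\kappa$ at some step, and (EC.11) again ends the run.

Both cases are contradictions, so runs end at $y=A_j+o(1)$.

The ratio $\lambda_j/\lambda_i$ rises during runs of $j$ and falls during runs of $i$, which gives the upper limits. A run of $j$ takes it from $1/A_i+o(1)$ to $A_j+o(1)$, and so multiplies $N_j$ by $A_2A_3+o(1)$. $\square$

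## EC.4. Proof of Theorem 3

**Lemma EC.4.** *If $\Delta\ge1$ and $\delta_n\ge D\delta_{n-1}$, then infinitely often no pipeline patient has challenger $n$.*

*Proof.* By Lemma EC.3, we may assume that infinitely many times $\tau$ satisfy $J_{\tau-\Delta}=\dots=J_{\tau-1}=n$ and $J_\tau=j\ne n$. At such a time, prescribe $X_s=X_{s-\Delta-1}$ for $\tau<s\le\tau+\Delta$. Prescribe innovations in $[0,1]$, except where stated below.

The windows at times $\tau,\dots,\tau+\Delta$ have the same types, and all contain patient $\tau$. Let $U$ be the sum of $\bar g_n(x)$ over these types, which is the largest possible $n$-value. By Lemma EC.1(a,b), $H_\tau\ge U-O(1/\tau)$. By (EC.10), $H$ falls by at most $O(1/\tau)$ over the ordinary steps of the prescription.

*Case 1: $g_n(W_\tau,X_\tau)\le\bar g_n(X_\tau)/2$.* Each of these windows has an $n$-value below $U$ by a fixed amount. So none has challenger $n$.

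*Case 2: $g_n(W_\tau,X_\tau)>\bar g_n(X_\tau)/2$.* Lemma EC.2 gives $\bar g_n(X_\tau)\le\bar g_j(X_\tau)/128$. Hence $\bar g_n(x)\le\bar g_j(x)/8$ for every $x$. Consider patient $e=\tau-\Delta$, whose outcome is revealed next and whose type is repeated next.

- If $g_j(W_e,X_e)\le\bar g_j(X_e)/2$, replacing her by a best choice for $j$ raises the $j$-value by a fixed amount.
- Otherwise $g_j(W_e,X_e)\ge4g_n(W_e,X_e)$, so $Z_e$ moves $\log(\hat\delta_j/\hat\delta_n)$ at a rate of order $1/\tau$. For any constant $\Lambda$, we can prescribe $Z_e$ so that the $j$-value of window $\tau$ exceeds $U$ by $\Lambda/\tau$, both evaluated with the updated scores.

With $\Lambda$ large, both alternatives give $H_s>U$ for $\tau<s\le\tau+\Delta$. So none of these patients has challenger $n$. $\square$

**Part (i).** By Lemma EC.4, infinitely many $t$ have $J_t=n$ while no pipeline patient has challenger $n$. At such a time, let
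$$G=\sum_{s=t-\Delta}^{t-1}g_{J_s}(W_s,X_s).$$
By (EC.8) and Lemma EC.1(b), $G\ge(1-o(1))\Delta/(6\delta_{n-1})^2$.

Some $j\ne n$ has a $j$-value of at least $G/n$. By Lemma EC.2, $H_t\le G/(256n)+\bar g_n(X_t)$. Lemma EC.1(a) therefore gives
$$(tV_n/\hat\delta_n)^2\ge\bar g_n(X_t)\ge G/(2n).$$
With $r=(\delta_n/\delta_{n-1})\sqrt{\Delta/n}$, this implies $tV_n\ge r/9$ for late $t$.

Treatment $n$ is joined to some type by a conductance of at least $N_n(t-1)/K$. By Lemma EC.2,
$$tV_n\le C_0+Kt/N_n(t-1).$$
Since $r\ge20C_1\ge120C_0$, we obtain $Kt/N_n(t-1)\ge r/10$, which is the claim.

**Part (ii).** The lower bound is Theorem 1. For the upper bound, obtain $\mu'$ from $\mu$ by lowering $\alpha_1$ to $\alpha_2-D(\alpha_2-\alpha_n)$, and let $d$ be the decrease. Let $\mathbb P$ and $\mathbb P'$ be the laws of the trial under $\mu$ and $\mu'$.

Under $\mu'$, treatment 1 is the worst, and part (i) applies to it. With $\epsilon=10K\sqrt n/(D\sqrt\Delta)$, we get $\liminf_TN_1(T)/T\le\epsilon$, $\mathbb P'$-almost surely.

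The log likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the first $T$ patients is
$$L_T=\sum_{s\le T:\,W_s=1}(d^2/2-d\,\varepsilon'_s),$$
where $\varepsilon_s'$ is the noise under $\mu'$. By the strong law, $L_T=(d^2/2+o(1))N_1(T)$, $\mathbb P'$-almost surely.

Let $E_T$ be the event that treatment 1 is not selected at sample size $T$ and $L_T\le d^2\epsilon T$. By the above and (EC.7), $E_T$ occurs infinitely often, $\mathbb P'$-almost surely. Thus $\sum_T\mathbb P'(E_T)=\infty$, and $\mathbb P'(E_T)\ge T^{-2}$ for infinitely many $T$. For those $T$,
$$\mathrm{EOC}^{f\rm EVI}(\mu;T)\ge\delta_2\,\mathbb P(E_T)\ge\delta_2T^{-2}e^{-d^2\epsilon T}.$$
So $\Gamma^{f\rm EVI}\le d^2\epsilon$, and $d$ does not depend on $\Delta$. $\square$

## EC.5. Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Let $\lambda_w$ be the precision of $\alpha_{w,x}$ under $S_{t-1}$, and let $z_w=\delta_w\lambda_w$. By (EC.7), each $z_w$ is of order $t$. It suffices to show that every late patient of type $x$ satisfies
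$$z_{W_t}\le(1+o(1))\min_wz_w. \tag{EC.12}$$
Indeed, $\min_wz_w$ is nondecreasing. Applying (EC.12) at the last use of each treatment shows that all ratios $z_w/z_v$ tend to 1.

Under *f*EVIblind, and under *f*EVI-MC with $K=1$, every mean vector in the index has gaps $\delta_j+o(1)$. For the simulated vectors, this holds because their deviations are $O(\sqrt{\log t}/t)$ almost surely. By (EC.1) and (EC.3),
$$\log\nu_t(w)=-(1+o(1))z_w^2/2,$$
which gives (EC.12).

Now consider *f*EVI with $K\ge2$. Only the coefficients of type $x$ affect the index. The $K=1$ case of Lemma EC.1 thus holds, with the same proof, for windows restricted to patients of type $x$.

Start a new *cluster* at each patient of type $x$ whose pipeline contains no patient of that type. Since $p_x<1$, the Borel–Cantelli lemma shows that late clusters last at most $\log^2t$ steps. Scores therefore change by $o(1)$ within a cluster.

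Let $g^*=\max_j\bar g_j=t^2/\min_wz_w^2+o(1)$. The first patient of a cluster has a challenger $j$ with $\bar g_j=g^*-o(1)$. We claim that the whole cluster has challenger $j$. This is trivial for $n=2$, so let $n\ge3$ and $\rho=\delta_2/\delta_3$.

A patient in the cluster with challenger $j$ has $g_j=g^*-o(1)$. If she receives $j$, her other scores vanish. If she receives treatment 1, then $j=2$, and her other scores are at most $\rho^2g^*+o(1)$.

With $k\ge1$ such patients in the pipeline, the best $j$-value is $(k+1)g^*-o(1)$. Every other value is at most $(k\rho^2+1)g^*+o(1)$. The claim follows by induction. Every patient in the cluster thus has score $g^*-o(1)$, which implies (EC.12). $\square$

**Corollary 1.** Under the prognostic labeling, the posterior variance of $\alpha_1-\alpha_n$ is at least $1/(N_n(T)+O(1))$, and its posterior mean tends to $\delta_n$. Hence
$$-\log\Pi_T\le(\delta_n^2/2+o(1))N_n(T),$$
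and Theorem 3(i) gives the first bound.

Under the predictive labeling, Theorem 4 shows that each $TV_c(T)$ converges to a finite limit that does not depend on $\Delta$. A union bound over the contrasts and the normal tail bound give the second. $\square$
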